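\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dint}{\delta^{\mathrm{int}}}

\begin{document}
\begin{center}
\Large{The nearest efficient dominating weight vector}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An inefficient weight vector of a pairwise comparison matrix can be replaced by an efficient one that dominates it. The linear program of Boz\'oki and F\"ul\"op does so, and among the internally dominating vectors it selects a farthest one. We ask for the nearest one. Dominance and internal dominance define the same efficient vectors, but they give different answers to this question. Under internal dominance we give a fully polynomial time approximation scheme for the $\ell_1$, $\ell_2$ and $\ell_\infty$ distances of the logarithmic ratios, and we show that exact minimization of the last is NP-hard. Under ordinary dominance all three problems are strongly NP-hard, so no such scheme exists unless P${}={}$NP. In the $\ell_\infty$ distance the two optima differ by a factor of at most $3/2$, and this is sharp. It is also NP-hard to decide whether the correction can keep the ranking, or even the best alternative. The hardness results hold for the principal eigenvector of matrices with arbitrarily small inconsistency.

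\medskip\noindent
\textit{Keywords}: pairwise comparison matrix, Pareto optimality, internal dominance, optimization over the efficient set, approximation scheme, computational complexity
\end{abstract}

\section{Introduction}

\subsection{Pairwise comparison matrices and efficiency}

A positive $n\times n$ matrix $\A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$ is called a pairwise comparison matrix. Its entries record a decision maker's judgements on the ratios of $n\ge3$ items. These are summarized by a positive weight vector $\w$, most often the principal right eigenvector \cite{Saaty}. The corresponding eigenvalue satisfies $\lambda_{\max}\ge n$, and $\lambda_{\max}-n$ measures inconsistency.

\begin{definition}[\cite{BCC,Bozoki,BF}]
Weight vector $\x$ \emph{dominates} $\w$ if
\[
\left|a_{ij}-\frac{x_i}{x_j}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all } i,j,
\]
with at least one strict inequality. It \emph{dominates $\w$ internally} if, in addition, every ratio $x_i/x_j$ lies in the closed interval with endpoints $a_{ij}$ and $w_i/w_j$. A weight vector is \emph{efficient} if no vector dominates it.
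\end{definition}

Let $G_{\A,\w}$ be the digraph on the items that has an arc $i\to j$ whenever $i\ne j$ and $w_i/w_j\ge a_{ij}$. Blanquero, Carrizosa and Conde proved the following.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
Weight vector $\w$ is efficient if and only if $G_{\A,\w}$ is strongly connected.
\end{theorem}

The principal eigenvector may be inefficient \cite{BCC}, even when the inconsistency is arbitrarily small \cite{Bozoki}. Boz\'oki and F\"ul\"op \cite{BF} showed that every dominated vector is also dominated internally. They gave a linear program that finds an efficient, internally dominating vector.

\subsection{Correction of an inefficient weight vector}

A decision maker who has reasons to use $\w$ may wish to remove its inefficiency and otherwise change it as little as possible. For $q\in\{1,2,\infty\}$ let
\[
d_q(\x,\w)=\left\|\left(\log\frac{x_i}{x_j}-\log\frac{w_i}{w_j}\right)_{i<j}\right\|_q .
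\]
Thus $\exp d_\infty(\x,\w)$ is the largest factor by which a ratio changes, and $d_\infty$ is Hilbert's projective metric.

\begin{definition}
Let $\w$ be inefficient. The least value of $d_q(\x,\w)$ over the efficient vectors $\x$ that dominate $\w$ is denoted by $\delta_q$. The least value over the efficient vectors that dominate $\w$ internally is denoted by $\dint_q$.
\end{definition}

The linear program in \cite[Section 4]{BF} maximizes the total decrease of the logarithmic errors over the internally dominating vectors. This total decrease equals $d_1(\x,\w)$. Hence the program returns a correction that is as far from $\w$ as possible.

\begin{example}\label{ex:1}
Let
\[
\A=\begin{pmatrix}1&1/2&3&2\\2&1&2&3\\1/3&1/2&1&1/2\\1/2&1/3&2&1\end{pmatrix},\qquad
\w=\begin{pmatrix}18\\12\\3\\2\end{pmatrix},\qquad
\x^{(z)}=\begin{pmatrix}18\\12z\\6\\4z\end{pmatrix}.
\]
By Proposition \ref{prop:param} below, the efficient vectors that dominate $\w$ internally are the multiples of $\x^{(z)}$, $1\le z\le2$. Their distances from $\w$ are $d_1=\log(16z^2)$ and $d_\infty=\log(2z)$. The linear program returns $(18,24,6,8)^\top$, which changes the best item. The nearest correction is $(18,12,6,4)^\top$, and it keeps the whole ranking.
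\end{example}

Much has been learned about efficient vectors since \cite{BF}. Furtado and Johnson generated all of them inductively \cite{FJ1} and wrote the efficient set as a finite union of convex sets \cite{FJ2}. They also gave conditions for the existence of an efficient vector with a prescribed ranking \cite{FJ3}. Sz\'adoczki and Boz\'oki \cite{SzB} described the geometry for $n\le4$. Fernandes \cite{Fernandes} studied the strong components of $G_{\A,\w}$ and used them in a procedure that makes $\w$ efficient in at most $n-1$ steps. That procedure is not designed to give dominance or a small change. To our knowledge, the nearest correction has not been considered.

The question is an instance of optimization over an efficient set, which is a nonconvex problem \cite{Yamamoto}. Its closest relative is the NP-hard minimum maximal flow problem \cite{GTY}.

\subsection{Results of the paper}

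Section \ref{sec:packing} translates the problem into one about intervals on a path. It shows that every efficient, internally dominating vector is within $d_\infty$-distance $2\delta_\infty$ of $\w$, and that $\dint_\infty\le\frac32\delta_\infty$. Both constants are sharp.

Section \ref{sec:dp} solves the integer version of the interval problem by dynamic programming. Its main step is a fixed point argument, which shows that at an optimum feasibility need only be checked on two intervals at a time. Section \ref{sec:fptas} derives a fully polynomial time approximation scheme (FPTAS) for $\dint_1$, $\dint_2$ and $\dint_\infty$.

Section \ref{sec:hard} proves that computing $\dint_\infty$ exactly is NP-hard, and that none of $\delta_1,\delta_2,\delta_\infty$ has an FPTAS unless P${}={}$NP. It also shows that it is NP-hard to decide whether the ranking can be kept. Section \ref{sec:concl} contains conclusions and open questions.

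\section{Dominating weight vectors as packings}\label{sec:packing}

Let $\w$ be inefficient. Any two items are joined by an arc of $G_{\A,\w}$, so the strong components are linearly ordered (see also \cite{Fernandes}). Number them $S_0,\dots,S_m$, where $m\ge1$, so that $w_i/w_j>a_{ij}$ whenever $i\in S_k$, $j\in S_\ell$ and $k<\ell$. Put $n_k=|S_k|$ and, for $k<\ell$,
\[
c_{k\ell}=\min_{i\in S_k,\,j\in S_\ell}\log\frac{w_i}{a_{ij}w_j},\qquad
u_{k\ell}=\log\left(2e^{c_{k\ell}}-1\right).
\]
Then $0<c_{k\ell}<u_{k\ell}<2c_{k\ell}$. Every system of positive numbers $c_{k\ell}$ occurs: take the items $0,\dots,m$, unit weights, and $a_{k\ell}=e^{-c_{k\ell}}$.

We call $0,\dots,m$ the \emph{nodes}. \emph{Gap} $t\in\{1,\dots,m\}$ lies between nodes $t-1$ and $t$. For $k<\ell$, the \emph{interval} $I=(k,\ell]$ is the set of gaps $\{k+1,\dots,\ell\}$. Its nodes are $k,\dots,\ell$, its endpoints are $k$ and $\ell$, and we write $c_I=c_{k\ell}$, $u_I=u_{k\ell}$. For $p=(p_0,\dots,p_m)\in\mathbb R^{m+1}$ define the gap vector $g$ and the weight vector $\x(p)$ by
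\[
g_t=p_t-p_{t-1},\qquad x_i(p)=w_ie^{p_k}\quad(i\in S_k).
\]
Let $g(I)=\sum_{t\in I}g_t=p_\ell-p_k$. If $g\ge0$, then $d_\infty(\x(p),\w)=p_m-p_0$.

\begin{definition}
Vector $g$ is a \emph{packing} if $g\ge0$ and $g(I)\le c_I$ for every interval $I$. Interval $I$ is \emph{tight} if $g(I)=c_I$. A packing is \emph{maximal} if none of its coordinates can be raised, that is, if the tight intervals cover all gaps. We use the same words for $p$ as for its gap vector.
\end{definition}

\begin{proposition}\label{prop:param}
\begin{enumerate}
\item[(a)] Vector $\x$ dominates $\w$ if and only if $\x=\x(p)$, where $g\ge0$, $g\ne0$ and $g(I)\le u_I$ for all $I$. The dominance is internal if and only if $p$ is a packing.
\item[(b)] If $\x(p)$ is efficient, then the intervals with $g(I)\ge c_I$ cover all gaps.
\item[(c)] The efficient vectors that dominate $\w$ internally are the vectors $\x(p)$ with $p$ a maximal packing.
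\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\x$ dominate $\w$. Along an arc $i\to j$ of $G_{\A,\w}$ the ratio cannot grow, so $x_i/w_i\le x_j/w_j$. Hence $\x=\x(p)$ with $g\ge0$, and clearly $g\ne0$.

Now let $\x=\x(p)$ with $g\ge0$. Let $I=(k,\ell]$, $i\in S_k$ and $j\in S_\ell$. Put $a=a_{ij}$, $r=w_i/w_j>a$ and $r'=x_i/x_j=re^{-g(I)}$. The error in position $(j,i)$ does not grow if and only if $1/r'\le2/a-1/r$, that is, $e^{g(I)}\le2r/a-1$. In this case
\[
r\ge r'\ge\frac{ar}{2r-a}>2a-r .
\]
So the error in position $(i,j)$ does not grow either, and it decreases if $g(I)>0$. The condition $r'\ge a$ of internal dominance means $e^{g(I)}\le r/a$. Taking minima over $i$ and $j$ proves (a).

(b) The digraph $G_{\A,\x(p)}$ has an arc from $S_\ell$ to $S_k$, $k<\ell$, if and only if $p_\ell-p_k\ge c_{k\ell}$. By Theorem \ref{thm:BCC}, such an arc must cross every gap.

(c) Necessity follows from (a) and (b). If $p$ is a packing, then $G_{\A,\x(p)}$ contains $G_{\A,\w}$. If gap $t$ lies in a tight interval $(k,\ell]$, then $S_{t-1}$ is reached from $S_t$ through $S_\ell$ and $S_k$. Hence a maximal packing gives a strongly connected digraph.
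\end{proof}

The efficient set is closed by Theorem \ref{thm:BCC}, so the minima $\delta_q$ and $\dint_q$ are attained.

A sequence of intervals $I_a=(k_a,\ell_a]$, $a=1,\dots,r$, is a \emph{chain} if
\[
k_1=0,\qquad \ell_r=m,\qquad k_a<k_{a+1}\le\ell_a<\ell_{a+1},\qquad \ell_a<k_{a+2}.
\]
Every inclusionwise minimal cover of the gaps, listed from left to right, is a chain. A chain covers each gap once or twice.

Consider the network on the nodes with arcs $k\to\ell$ of length $c_{k\ell}$ for $k<\ell$, and arcs $k\to k-1$ of length $0$. Let $D(k,\ell)$ be the length of a shortest path from $k$ to $\ell$. It is $0$ for $\ell\le k$, and
\begin{equation}\label{eq:D}
p\text{ is a packing}\iff p_\ell-p_k\le D(k,\ell)\ \text{ for all }k,\ell .
\end{equation}
The number $\Delta=D(0,m)$ is the least value of $\sum_a c_{I_a}$ over all chains.

\begin{theorem}\label{thm:bounds}
Every $\x$ that dominates $\w$ internally satisfies $d_\infty(\x,\w)\le\Delta\le2\delta_\infty$. Furthermore,
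\[
\delta_\infty\le\dint_\infty\le\tfrac32\,\delta_\infty .
\]
The constants $2$ and $3/2$ cannot be lowered.
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{eq:D}). Let $\x(p)$ attain $\delta_\infty$. By Proposition \ref{prop:param}(b) there is a chain with $g(I_a)\ge c_{I_a}$ for all $a$. Hence $\Delta\le\sum_ag(I_a)\le2\delta_\infty$.

Since $u_I\le2c_I$, the vector $g/2$ is a packing. Raise it to a maximal packing. The increase inside $I_a$ is at most $c_{I_a}-g(I_a)/2\le g(I_a)/2$. So the total increase is at most $\delta_\infty$, and $\dint_\infty\le\frac12\delta_\infty+\delta_\infty$.

The factor $2$ is attained in Example \ref{ex:1}, by the solution of the linear program. For the other constant let $m=4$, with components of size one. Let $s>0$ and $R=2\log(2e^s-1)$. Put $c_{12}=c_{23}=s$, $c_{03}=c_{14}=R$, and $c_{k\ell}=3R$ otherwise. The gap vector $(0,R/2,R/2,0)$ gives a dominating vector whose digraph contains $0\to1\to3\to0$, $3\to2\to1$ and $3\to4\to1$. Thus $\delta_\infty\le R$.

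A packing has total at most $2R$. In a maximal one, $(0,3]$ and $(1,4]$ must therefore be tight, in order to cover gaps $1$ and $4$. Its total is $2R-g_2-g_3\ge2R-2s$. Finally, $(2R-2s)/R\to3/2$ as $s\to0$.
\end{proof}

\begin{remark}
No constant bound holds for the linear program in the distance $d_1$. Take components of size one, $c_{0m}=1$, and $c_{k\ell}=2$ otherwise. Then $d_1=\sum_tt(n-t)g_t$, so $\dint_1=n-1$, while the linear program gives $\lfloor n^2/4\rfloor$.
\end{remark}

Maximal packings are stable under small changes of the data.

\begin{lemma}\label{lem:perturb}
Let $c'_I>0$ and $|c'_I-c_I|\le\eta$ for all $I$. For every maximal packing $p$ for $c$ there is a maximal packing $p'$ for $c'$ with $p'_0=p_0$ and $\|p'-p\|_\infty\le m(m+1)\eta$.
\end{lemma}

\begin{proof}
The vector $g^0_t=\max(g_t-\eta,0)$ is a packing for $c'$, since $g^0(I)>0$ implies $g^0(I)\le g(I)-\eta$. Raise its coordinates from left to right, each as far as possible. The result $g'$ is maximal. Every gap lies in an interval $I$ with $g(I)=c_I$, and there $g^0(I)\ge c'_I-(m+1)\eta$. Hence $|g'_t-g_t|\le(m+1)\eta$ for all $t$.
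\end{proof}

For later use, note that the total increase $H_t$ of the first $t$ coordinates in this proof is given by
\begin{equation}\label{eq:raise}
H_0=0,\qquad H_t=\min_{k<t\le\ell}\left(H_k+c'_{k\ell}-g^0((k,\ell])\right).
\end{equation}

\section{Search for a cheapest maximal packing by dynamic programming}\label{sec:dp}

In this section the numbers $c_I$ are positive integers, not larger than $U$. The cost of $p$ is
\begin{equation}\label{eq:F}
F(p)=\sum_{k=0}^m\gamma_k|p_k|^\kappa ,
\end{equation}
where $\kappa\in\{1,2\}$, the $\gamma_k$ are nonnegative integers, and $\gamma_0,\gamma_m>0$. An integer maximal packing $p$ is called \emph{optimal} if its cost is least among the integer maximal packings.

\begin{theorem}\label{thm:dp}
An optimal $p$ can be found in time polynomial in $m$, $U$ and the encoding length of $\gamma$.
\end{theorem}

One would like to build $p$ along a chain of tight intervals. The obstacle is that a long interval constrains arbitrarily many members of the chain together. The first lemma reduces such constraints to pairs of members. Its proof uses the standard fixed point map of complementarity theory \cite{Eaves}.

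\begin{lemma}\label{lem:two}
Let $g\ge0$, and let $I_1,\dots,I_r$ be a chain with $g(I_a)=c_{I_a}$ for all $a$. Suppose that, for all $a\le b$, the vector that equals $g$ on $I_a\cup I_b$ and $0$ elsewhere is a packing. Then there is a maximal packing $g'\le g$.
\end{lemma}

\begin{proof}
For an interval $L$, let $L^\circ$ be the set of gaps $t\in L$ such that every member of the chain containing $t$ is a subset of $L$. A member that is not a subset of $L$ meets $L$ in an initial or a final segment of $L$. The longest segments of these two kinds cover $L\setminus L^\circ$. So the hypothesis gives
\begin{equation}\label{eq:ends}
g(L\setminus L^\circ)\le c_L .
\end{equation}
Let $\theta=(\theta_L)$ have one coordinate in $[0,1]$ for each interval $L$, and put
\[
g^\theta_t=g_t\prod_{L:\ t\in L^\circ}(1-\theta_L).
\]
Map $\theta$ to the vector with coordinates $\max\{0,\min\{1,\theta_L+g^\theta(L)-c_L\}\}$. This is a continuous map of a cube into itself, so it has a fixed point $\theta$ by Brouwer's theorem. Let $g'=g^\theta$. Then
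\[
\theta_L<1\ \Longrightarrow\ g'(L)\le c_L,\qquad\qquad \theta_L>0\ \Longrightarrow\ g'(L)\ge c_L .
\]
If $\theta_L=1$, then $g'$ vanishes on $L^\circ$, and $g'(L)\le c_L$ by (\ref{eq:ends}). Therefore $g'$ is a packing, and every $L$ with $\theta_L>0$ is tight for it.

If $g'=g$ on $I_a$, then $I_a$ is still tight. Otherwise $I_a$ meets $L^\circ$ for some $L$ with $\theta_L>0$, and then $I_a$ is a subset of the tight interval $L$. Hence $g'$ is maximal.
\end{proof}

Next we restrict the possible values of $p$ on one member of a chain to a list of polynomial length. Replacing $c_{k\ell}$ by $D(k,\ell)$ changes neither the packings nor the maximal ones. So we assume $c_{k\ell}=D(k,\ell)$ for $k<\ell$ in the rest of this section.

Given values $p_t$ on a nonempty set $T$ of nodes, define for every node $k$
\[
p^-_k=\max_{t\in T}\bigl(p_t-D(k,t)\bigr),\qquad
p^+_k=\min_{t\in T}\bigl(p_t+D(t,k)\bigr),\qquad
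p^T_k=\max\{p_k^-,\min\{0,p_k^+\}\}.
\]
The first two are the usual extension formulas for Lipschitz functions \cite{McShane}. By (\ref{eq:D}), the packings $p$ are closed under coordinatewise maximum and minimum. With the triangle inequality for $D$, this shows that $p^-$, $p^+$ and $p^T$ are packings. If the given values come from a packing $p$, then $p^-\le p\le p^+$, with equality on $T$. In that case $p^T_k$ is the point of $[p_k^-,p_k^+]$ nearest to $0$.

\begin{definition}
A \emph{piece} is an interval $I$ together with values on its nodes, such that $I$ is tight and the values are those of $p^T$ for some $T$ with $1\le|T|\le10$ and some integers $p_t\in[-U,U]$, $t\in T$. The gap vector of a piece is extended by zeros outside $I$. Two pieces, possibly equal, are \emph{compatible} if the coordinatewise maximum of their gap vectors is a packing.

An \emph{assembly} is a sequence of pieces whose intervals form a chain and whose values agree on common nodes. It is \emph{admissible} if any two of its pieces, possibly equal, are compatible.
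\end{definition}

The pieces can be listed in time polynomial in $m$ and $U$. An assembly defines a nondecreasing integer vector $p$, and its cost is $F(p)$.

\begin{lemma}\label{lem:complete}
Some optimal vector is defined by an admissible assembly.
\end{lemma}

\begin{proof}
Choose an optimal $p$ and a chain $I_1,\dots,I_r$ of tight intervals so that $r$ is as small as possible. We have $p_0\le0\le p_m$, since otherwise a shift by $1$ or $-1$ would lower the cost. Thus $|p_k|\le U$ for all $k$.

Let $T$ be the set of endpoints of the chain. The integer packing $p^T$ agrees with $p$ on $T$, so the chain is tight for it. Also $|p^T_k|\le|p_k|$ for all $k$. Hence $p^T$ is optimal, and we may assume $p=p^T$.

Let $T_a$ be the set of endpoints of the intervals $I_b$ with $|b-a|\le2$. We claim that $p_k=p^{T_a}_k$ for every node $k$ of $I_a$. The segment $[p_k^-,p_k^+]$ computed from $T_a$ contains $p_k$, which settles the case $p_k=0$.

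If $p_k>0$, then $p_k=p_t-D(k,t)$ for some $t\in T$. It suffices to show that $t$ can be chosen in $T_a$. If $t\le k$, then $p_k=p_t$. By monotonicity we may replace $t$ by the last node of $T$ not exceeding $k$. This is a node of $I_a$, so it belongs to $T_a$. If $t>k$ and $t\notin T_a$, then $I_{a+3}$ exists and $t\ge k_{a+3}$. The interval $(k,t]$ is tight, and it can replace both $I_{a+1}$ and $I_{a+2}$ in the cover. This contradicts the choice of $r$. The case $p_k<0$ is symmetric, with $p_k=p_t+D(t,k)$.

So the restrictions of $p$ to the intervals $I_a$ are pieces. They are compatible because $p$ is a packing.
\end{proof}

An admissible assembly need not define a packing, but a cheapest one does.

\begin{lemma}\label{lem:sound}
Every admissible assembly of least cost defines an optimal vector.
\end{lemma}

\begin{proof}
Let $p$ be the vector it defines. By Lemma \ref{lem:complete}, $F(p)$ is at most the optimal cost. Lemma \ref{lem:two} gives a maximal packing $g'\le g$. If $g'=g$, we are done. Suppose that $g'\ne g$.

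Let $\psi:\mathbb R\to\mathbb R$ be the continuous function with $\psi(0)=0$ that has slope $g'_t/g_t$ on $[p_{t-1},p_t]$ whenever $g_t>0$, and slope $1$ outside $[p_0,p_m]$. The vector $p'_k=\psi(p_k)$ has gap vector $g'$, and $p'_k$ lies between $0$ and $p_k$. Since $p'_m-p'_0<p_m-p_0$, we have $|p'_k|<|p_k|$ for $k=0$ or $k=m$.

Let $\xi$ be uniformly distributed on $[0,1)$, and put $p''_k=\lfloor p'_k+\xi\rfloor$. This rounding preserves every integer upper or lower bound on a difference of two coordinates. So $p''$ is an integer maximal packing. The expectation of $|p''_k|^\kappa$ is $\varphi(p'_k)$, where $\varphi$ interpolates $|z|^\kappa$ linearly between consecutive integers. The function $\varphi$ is strictly increasing in $|z|$, and $\gamma_0,\gamma_m>0$. Hence the expectation of $F(p'')$ is less than $F(p)$, and so less than the optimal cost. This is a contradiction.
\end{proof}

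It remains to handle the pairwise conditions. We split an assembly recursively at a largest piece, as in the Cartesian trees of Vuillemin \cite{Vuillemin}.

\begin{lemma}\label{lem:algo}
An admissible assembly of least cost can be found in time polynomial in $m$, $U$ and the encoding length of $\gamma$.
\end{lemma}

\begin{proof}
A \emph{window} is a triple $(P,Q,R)$ of pieces that meet the conditions for three consecutive members of an assembly, and that are compatible with each other and with themselves. Here $P$ is replaced by a blank exactly when $Q$ starts at node $0$, and $R$ is replaced by a blank exactly when $Q$ ends at node $m$. The \emph{height} $h$ of the window is $c_I$, where $I$ is the interval of $Q$. Its cost $f$ is the sum of the terms of (\ref{eq:F}) over the nodes of $Q$ that are not nodes of $P$. Two windows are compatible if every piece of one is compatible with every piece of the other.

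Form an acyclic digraph on the windows, with arcs $(P,Q,R)\to(Q,R,R')$. Add a source, joined to the windows that begin with a blank, and a sink, joined from those that end with a blank. The source and the sink have infinite height and are compatible with everything. Every source--sink path describes an assembly of the same cost, and every admissible assembly arises in this way.

Fix a topological order. For $X$ before $Y$, put $V(X,Y)=\infty$ if $X$ and $Y$ are not compatible. Otherwise let $V(X,Y)$ be the minimum of the following values, with $\min\emptyset=\infty$:
\begin{itemize}
\item $0$, if $X\to Y$ is an arc;
\item $V(X,Z)+f(Z)+V(Z,Y)$, for each $Z$ between $X$ and $Y$ with $h(Z)\le\min\{h(X),h(Y)\}$.
\end{itemize}
This table is computed in polynomial time. Splitting the path of an admissible assembly recursively at a highest inner vertex shows that $V(\text{source},\text{sink})$ is at most its cost. It remains to show that the path which attains $V(\text{source},\text{sink})$ is admissible.

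Say that two vertices of a path \emph{see each other} if all vertices between them are strictly lower than both. By induction, the path that the recursion builds for a finite value $V(X,Y)$ has two properties: no inner vertex is higher than $\min\{h(X),h(Y)\}$, and vertices that see each other are compatible. Indeed, when two paths are joined at $Z$, no inner vertex is higher than $Z$. So the only pair on opposite sides of $Z$ that can see each other is $X,Y$, and this pair has been checked.

Let $P_1,\dots,P_r$ be the resulting assembly, with intervals $I_a$, gap vector $g$ and heights $h_a=g(I_a)$. We prove by induction on $b-a\ge0$ that $P_a$ and $P_b$ are compatible. If $b-a\le2$, they lie in one window. Let $b-a\ge3$ and $\mu=\min\{h_a,h_b\}$.

Suppose first that $h_j\ge\mu$ for some $j$ with $a+2\le j\le b-2$. By symmetry, assume $\mu=h_b$. Only intervals $L$ that meet both $I_a$ and $I_b$ need to be checked. Such an $L$ contains $I_j$, which is disjoint from $I_a$. By the induction hypothesis for $P_a$ and $P_j$,
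\[
g\bigl(L\cap(I_a\cup I_b)\bigr)\le g(L\cap I_a)+h_j=g\bigl(L\cap(I_a\cup I_j)\bigr)\le c_L .
\]

Suppose now that there is no such $j$. Let $a'=a+1$ if $h_{a+1}\ge\mu$, and $a'=a$ otherwise. Let $b'=b-1$ if $h_{b-1}\ge\mu$, and $b'=b$ otherwise. The windows with middle pieces $P_{a'}$ and $P_{b'}$ see each other, so they are compatible. They contain $P_a$ and $P_b$, respectively.
\end{proof}

Lemmas \ref{lem:sound} and \ref{lem:algo} prove Theorem \ref{thm:dp}. The fixed point of Lemma \ref{lem:two} is used only in the analysis and is never computed.

\section{An approximation scheme for internal dominance}\label{sec:fptas}

\begin{theorem}\label{thm:fptas}
Let $q\in\{1,2,\infty\}$. Given a rational pairwise comparison matrix $\A$, an inefficient rational vector $\w$ and a rational $\varepsilon>0$, one can find a rational, efficient vector $\x$ that dominates $\w$ internally and satisfies
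\[
d_q(\x,\w)\le(1+\varepsilon)\,\dint_q ,
\]
in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

Efficiency and dominance hold exactly. Only the distance is approximated.

\begin{proof}
First we choose $F$ of the form (\ref{eq:F}) so that, for all nondecreasing $p$,
\begin{equation}\label{eq:norm}
d_q(\x(p),\w)=\min_{\mu\in\mathbb R}\|p-\mu\mathbf 1\|_F,\qquad\text{where }\|p\|_F=F(p)^{1/\kappa}.
\end{equation}
For $q=\infty$ take $\kappa=1$, $\gamma_0=\gamma_m=1$, and $\gamma_k=0$ otherwise. For $q=2$ take $\kappa=2$ and $\gamma_k=nn_k$, and use the identity $\sum_{i<j}(z_i-z_j)^2=n\min_\mu\sum_i(z_i-\mu)^2$. For $q=1$ we have
\[
d_1(\x(p),\w)=\sum_k\omega_kp_k,\qquad \omega_k=n_k\Bigl(\sum_{\ell<k}n_\ell-\sum_{\ell>k}n_\ell\Bigr).
\]
The $\omega_k$ add up to $0$, and the negative ones come first. Hence $d_1\le\sum_k|\omega_k||p_k-\mu|$, with equality when $\mu=p_k$ for the first $k$ with $\omega_k\ge0$. So we take $\kappa=1$ and $\gamma_k=|\omega_k|$. In all three cases $\gamma_0,\gamma_m>0$, and $\|\cdot\|_F$ is a seminorm with $\|p\|_F\le n^2\|p\|_\infty$.

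Next we scale and round, as is customary for approximation schemes \cite{IK}. Replace every $c_I$ by $\min\{c_I,2\Delta\}$. A chain of total length $\Delta$ is unaffected, so the packings remain the same. Let $M=\lceil4n^4/\varepsilon\rceil$. The number $e^\Delta$ is rational, and bisection finds a rational $\rho$ of polynomial length with $\rho^M\le e^\Delta\le\rho^{2M}$. Put $\eta=\log\rho$ and $\hat c_I=\lceil c_I/\eta\rceil\le4M$.

Use Theorem \ref{thm:dp} to find an optimal $\hat p$ for $\hat c$. Use Lemma \ref{lem:perturb} to turn $\eta\hat p$ into a maximal packing $p$ for $c$. Return $\x=\x(p)$, which is efficient and dominates $\w$ internally by Proposition \ref{prop:param}(c).

By (\ref{eq:norm}) there is a maximal packing $p^*$ for $c$ with $\|p^*\|_F=\dint_q$. Apply Lemma \ref{lem:perturb} to $p^*$ with $c'=\eta\hat c$, and round the coordinates down to multiples of $\eta$. The result is a maximal packing for $\eta\hat c$. It differs from $p^*$ by at most $(m(m+1)+1)\eta\le n^2\eta$ in each coordinate. Hence $\|\eta\hat p\|_F\le\dint_q+n^4\eta$, and
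\[
d_q(\x,\w)\le\|p\|_F\le\dint_q+2n^4\eta\le\dint_q+\varepsilon\Delta/2 .
\]
Theorem \ref{thm:bounds} gives $\Delta/2\le\delta_\infty\le\dint_q$, which proves the estimate.

Finally, no logarithm has to be evaluated. We store the exponentials of $c_I$, $\Delta$, $\eta$ and $p_k$, which are rational. Sums and comparisons become products and comparisons of rational numbers. Each $H_t$ in (\ref{eq:raise}) is a sum of at most $m$ initial slacks, so all encoding lengths remain polynomial.
\end{proof}

Together with Theorem \ref{thm:bounds}, this gives a guarantee for ordinary dominance.

\begin{corollary}
An efficient dominating vector $\x$ with $d_\infty(\x,\w)\le(3/2+\varepsilon)\,\delta_\infty$ can be found in time polynomial in the input length and $1/\varepsilon$.
\end{corollary}

\section{Finding the nearest efficient dominating weight vector is NP-hard}\label{sec:hard}

All hardness results of this section hold in two settings: when $\w$ is a rational vector given in the input, and when $\w$ is the principal eigenvector of the rational input matrix. In both settings, $\lambda_{\max}-n$ may be required to lie below any fixed positive bound. This follows from the next lemma, whose cyclic blocks are borrowed from the example of Boz\'oki \cite{Bozoki}.

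\begin{lemma}\label{lem:realize}
Let $C_{k\ell}\le H$ $(0\le k<\ell\le m)$ be positive integers. Let $n_0,\dots,n_m\ge3$ be integers with sum $n$, let $1/\eta$ be a positive integer, and put $\tau=\eta/(100nH^2)$. In time polynomial in $n$, $\log H$ and $\log(1/\eta)$ one can construct a rational pairwise comparison matrix $\B$, with numerators and denominators polynomial in $1/\tau$, that has the following property.

Let $\mathbf v>0$ and $\A=[v_ib_{ij}/v_j]$, and let $\w$ be either $\mathbf v$ or the principal eigenvector of $\A$. Then $\lambda_{\max}\le n+\eta$ and $d_\infty(\w,\mathbf v)\le\tau^2$. The strong components $S_k$ of $G_{\A,\w}$ are consecutive blocks of sizes $n_k$, and
\begin{equation}\label{eq:realize}
\left|\frac1\tau\log\frac{w_i}{a_{ij}w_j}-C_{k\ell}\right|\le\eta,\qquad
\left|\frac{u_{k\ell}}\tau-2C_{k\ell}\right|\le\eta\qquad(i\in S_k,\ j\in S_\ell,\ k<\ell).
\end{equation}
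\end{lemma}

\begin{proof}
Divide the items into blocks $S_k$ of the given sizes. Put $b_{ji}=1+\tau C_{k\ell}$ for $i\in S_k$, $j\in S_\ell$, $k<\ell$. Order each $S_k$ cyclically. Put $b_{ij}=t_k$ if $j$ follows $i$, and $b_{ij}=1$ if $i,j\in S_k$ are not neighbours. The remaining entries are given by reciprocity.

Every row in $S_k$ has sum $n+(t_k-1)^2/t_k+e_k$, where $e_k$ does not depend on $t_k$ and $|e_k|\le n\tau H$. By bisection, choose rational numbers $t_k>1$ such that all row sums are within $\tau^2$ of $n+2n\tau H$. Then $1+\sqrt\tau\le t_k\le2$ and $\lambda_{\max}\le n+\eta$.

By Birkhoff's theorem \cite{Birkhoff}, a positive matrix contracts $d_\infty$ by the factor $\tanh(\frac14\log\Theta)$, where $\Theta=\max b_{ij}b_{i'j'}/(b_{ij'}b_{i'j})$. The entries of $\B$ lie in $[1/2,2]$, so this factor is at most $3/5$. The principal eigenvector $\mathbf y$ of $\B$ therefore satisfies
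\[
d_\infty(\mathbf y,\mathbf 1)\le d_\infty(\B\mathbf y,\B\mathbf 1)+d_\infty(\B\mathbf 1,\mathbf 1)\le\tfrac35\,d_\infty(\mathbf y,\mathbf 1)+2\tau^2/n .
\]
As $n\ge6$, we get $d_\infty(\mathbf y,\mathbf 1)\le\tau^2$. The principal eigenvector of $\A$ has coordinates $v_iy_i$.

Since $\log t_k>\tau^2$, each $S_k$ is spanned by a directed cycle of $G_{\A,\w}$. The logarithm in (\ref{eq:realize}) is within $\tau^2$ of $\log(1+\tau C_{k\ell})$, hence within $2\tau^2H^2$ of $\tau C_{k\ell}$. In particular it is positive, so the blocks are the strong components. Finally, $2c-c^2\le\log(2e^c-1)\le2c$ for $c\ge0$. Hence $|u_{k\ell}-2\tau C_{k\ell}|\le8\tau^2H^2\le\eta\tau$.
\end{proof}

Unless stated otherwise, we apply the lemma with $\mathbf v=\mathbf 1$ and $n_k=3$. The reductions start from the NP-complete problems Partition and 3-SAT \cite{GJ}.

\begin{theorem}\label{thm:weak}
It is NP-hard to decide whether $\dint_\infty\le\log\rho$ for a given rational $\rho$.
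\end{theorem}

\begin{proof}
Let $s_1,\dots,s_N$, $N\ge2$, be positive integers with sum $2S$. Partition asks whether some of them add up to $S$. Put $K=2NS$.

Take $m=6N-1$ gaps, labelled $(j,1),\dots,(j,6)$ for $j=1,\dots,N$, in this order, with $(N,6)$ omitted. For each $j$ define four special intervals:
\begin{center}
\begin{tabular}{c|c|c|c}
interval & first gap & last gap & $C$\\ \hline
$L_j$ & $(j-1,6)$ & $(j,2)$ & $2S$\\
$L_j^+$ & $(j-1,6)$ & $(j,4)$ & $2S+s_j$\\
$R_j$ & $(j,4)$ & $(j,6)$ & $2S$\\
$R_j^+$ & $(j,2)$ & $(j,6)$ & $2S+s_j$
\end{tabular}
\end{center}
There are exceptions at the two ends. The intervals $L_1,L_1^+$ start at $(1,1)$, the intervals $R_N,R_N^+$ end at $(N,5)$, and for these four $C$ is reduced by $S$. All other intervals have $C=H=K+1$. Apply Lemma \ref{lem:realize} with $\eta\le1/(4m(m+1))$.

Suppose that $\sum_{j\in J}s_j=S$. Let $\sigma_0=0$. Let $\sigma_j=\sigma_{j-1}+s_j$ for $j\in J$, and $\sigma_j=\sigma_{j-1}-s_j$ otherwise. Then $|\sigma_j|\le S$ and $\sigma_N=0$. Put $S-\sigma_j$ on gap $(j,6)$. Put
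\[
\mu_j=S+\max\{\sigma_{j-1},\sigma_j\}\ge s_j
\]
on gap $(j,4)$ if $j\in J$, and on gap $(j,2)$ otherwise. Put $0$ on all other gaps.

For $j\in J$, the intervals $L_j^+$ and $R_j$ are tight for $C$. The sum on $L_j$ is smaller by $\mu_j\ge s_j$ than that on $L_j^+$, and the sum on $R_j^+$ equals that on $R_j$. For $j\notin J$ the same holds with $L$ and $R$ exchanged. The total is $K$, so we have a maximal packing for $C$. Lemma \ref{lem:perturb} gives $\dint_\infty\le(K+\frac14)\tau$.

Suppose now that no such $J$ exists, and consider a maximal packing for $c$. If an interval that is not special is tight, the total is at least $(K+1-\eta)\tau$. Otherwise look at the gaps $(j,1)$, $(j,5)$ and $(j,3)$. They show that each of the pairs $\{L_j,L_j^+\}$, $\{R_j,R_j^+\}$ and $\{L_j^+,R_j^+\}$ has a tight member. Let $J$ be the set of those $j$ for which $L_j^+$ is tight. Intervals of type $L$ with different indices are disjoint, and so are those of type $R$. Hence the total is at least
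\[
\Bigl((2N-1)S+\max\Bigl\{\sum_{j\in J}s_j,\sum_{j\notin J}s_j\Bigr\}-N\eta\Bigr)\tau\ge(K+\tfrac34)\tau .
\]
Thus $\dint_\infty\ge(K+\frac34)\tau$. The number $\rho=1+(K+\frac12)\tau$ separates the two cases.
\end{proof}

Under ordinary dominance a ratio may pass the matrix entry, and an arc of $G_{\A,\w}$ is then lost. Strong connectivity now requires a choice of arcs to keep, and this choice can encode satisfiability.

\begin{theorem}\label{thm:strong}
Let $q\in\{1,2,\infty\}$. It is NP-hard to approximate $\delta_q$ within the factor $1+1/n$, even if all numerators and denominators in the input are bounded by a polynomial in $n$. In particular, $\delta_q$ has no FPTAS unless P${}={}$NP.
\end{theorem}

\begin{proof}
Take a formula with $N$ clauses of three literals each, and let $m=7N+4$. The \emph{inner} nodes $1,\dots,m-1$ are, in this order,
\[
1,\ *,\ \alpha_{11},\alpha_{12},\alpha_{13},\beta_{11},\beta_{12},\beta_{13},\ *,\ \dots,\ *,\ \alpha_{N1},\alpha_{N2},\alpha_{N3},\beta_{N1},\beta_{N2},\beta_{N3},\ *,\ m-1,
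\]
where each $*$ is an unnamed node. The pair $(\alpha_{ji},\beta_{ji})$ represents literal $i$ of clause $j$.

Assign positions $X_k$ to the inner nodes, starting from $X_1=0$. Consecutive positions differ by $2000$ between $\alpha_{j3}$ and $\beta_{j1}$, and by $100$ elsewhere. Put $X_{k\ell}=X_\ell-X_k$, $K=X_{m-1}$ and $H=2K$. Define $C_{k\ell}$ as follows.
\begin{enumerate}
\item[(i)] $C_{0,m-1}=C_{1m}=K$. Every other pair containing $0$ or $m$ has $C_{k\ell}=2K$.
\item[(ii)] A pair that represents a literal has $C_{k\ell}=X_{k\ell}-39$.
\item[(iii)] Consecutive inner nodes with $X_{k\ell}=100$ have $C_{k\ell}=200$.
\item[(iv)] A remaining inner pair has $2C_{k\ell}=X_{k\ell}+22$ if $k=1$, if $\ell=m-1$, or if $(k,\ell)=(\beta_{ji},\alpha_{j'i'})$ for complementary literals with $j<j'$. Otherwise it has $2C_{k\ell}=X_{k\ell}+42$.
\end{enumerate}
Apply Lemma \ref{lem:realize} with $\eta\le1/10$ and $n_0=n_m=\nu=30mK$.

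We write weight vectors as $\x(\tau p)$ and identify the sets $S_k$ with the nodes. Let $k<\ell$. By (\ref{eq:realize}), an arc $k\to\ell$ is present if $p_\ell-p_k\le C_{k\ell}-\eta$, and only if $p_\ell-p_k\le C_{k\ell}+\eta$. An arc $\ell\to k$ is present if $p_\ell-p_k\ge C_{k\ell}+\eta$, and only if $p_\ell-p_k\ge C_{k\ell}-\eta$.

\emph{If the formula is satisfiable, then $\delta_\infty\le(K+2)\tau$.} Select one true literal in each clause. Put $y_k=20$ on the selected nodes $\alpha$, $y_k=-20$ on the selected nodes $\beta$, and $y_k=0$ on the other inner nodes. Let $p_k=X_k+y_k$ on the inner nodes, $p_0=-1$ and $p_m=K+1$.

This vector is increasing. No two complementary literals are selected, so $p_\ell-p_k\le2C_{k\ell}-1$ in each of the cases (i)--(iv). By Proposition \ref{prop:param}(a), $\x(\tau p)$ dominates $\w$. The pairs of type (iii) and the selected pairs of type (ii) give arcs from left to right, and these contain a path from $1$ to $m-1$. The arcs $m-1\to0$ and $m\to1$ are present, and so are $0\to k\to m$ for $2\le k\le m-2$. Hence $\x(\tau p)$ is efficient.

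\emph{If $\delta_\infty\le(K+3)\tau$, then the formula is satisfiable.} Let $\x(\tau p)$ be efficient and dominate $\w$, with $p_m-p_0\le K+3$. Normalize by $p_1=0$, and put $y_k=p_k-X_k$ on the inner nodes. By (i), an arc can enter $0$ only from $m-1$, and an arc can leave $m$ only towards $1$. Both arcs must be present. So $p_{m-1}-p_0$ and $p_m-p_1$ are at least $K-0.1$, which gives $y_{m-1}\ge-3.2$.

Dominance implies $p_\ell-p_k\le2C_{k\ell}+0.1$. Applying this to the pairs $(1,k)$ and $(k,m-1)$, we get
\begin{equation}\label{eq:box}
-303.3\le y_k\le300.1\ \text{ for all inner }k,\qquad y_{\alpha_{ji}}\le22.1,\qquad y_{\beta_{ji}}\ge-25.3 .
\end{equation}

Fix a clause $j$. Some arc leaves the set $\{1,\dots,\alpha_{j3}\}\cup\{m\}$. It can neither start at $m$ nor end at $0$. So it is an arc $k\to\ell$ between inner nodes with $k\le\alpha_{j3}<\ell$, and $X_{k\ell}\ge2000$. This pair is not of type (iv), since then (\ref{eq:box}) would give
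\[
p_\ell-p_k\ge X_{k\ell}-604>X_{k\ell}/2+22>C_{k\ell}+\eta .
\]
Therefore it represents a literal of clause $j$. Select this literal. Its nodes $\alpha,\beta$ satisfy $y_\beta-y_\alpha\le-38.9$. By (\ref{eq:box}), $y_\alpha\ge13.6$ and $y_\beta\le-16.8$.

Suppose that complementary literals are selected in clauses $j<j'$. Then $y_{\alpha_{j'i'}}-y_{\beta_{ji}}\ge30.4$, whereas (iv) and dominance allow at most $22.1$. So the selected literals can all be made true.

\emph{The three distances.} For $q\in\{1,2\}$ and nondecreasing $p$,
\[
\nu^2d_\infty^q\le d_q^q\le(\nu+3m)^2d_\infty^q .
\]
The lower bound counts the pairs in $S_0\times S_m$, and the upper bound counts all pairs in different components. Note that $(1+3m/\nu)^2(K+2)\le K+\frac52$. Thus, for all three values of $q$, we have $\delta_q\le\nu^{2/q}(K+\frac52)\tau$ if the formula is satisfiable, and $\delta_q>\nu^{2/q}(K+3)\tau$ otherwise. The ratio of these bounds exceeds $1+1/n$. Since $K=O(N)$, both $n$ and $1/\tau$ are polynomial in $N$.
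\end{proof}

\begin{corollary}
It is NP-hard to decide whether $\w$ is dominated by an efficient vector that gives the same ranking. It is also NP-hard to decide whether $\w$ is dominated by an efficient vector that gives the same best item. Both statements hold for ordinary and for internal dominance.
\end{corollary}

\begin{proof}
For internal dominance use the instance of Theorem \ref{thm:weak}, with $K'=K+\frac12$. For ordinary dominance use that of Theorem \ref{thm:strong}, with $K'=K+\frac52$. In Lemma \ref{lem:realize} put $v_i=n(1+K'\tau)$ for one item $i\in S_0$ and $v_j=n$ for one item $j\in S_m$. Give the other items the values $1,\dots,n-2$.

Then $\w$ ranks $i$ first and $j$ second, and $\log(w_i/w_j)$ is within $\eta\tau$ of $K'\tau$. Every dominating $\x$ satisfies
\[
\log(x_i/x_j)=\log(w_i/w_j)-d_\infty(\x,\w).
\]
For a no-instance, every correction of the relevant kind has $d_\infty\ge(K'+\frac14)\tau$, so $j$ overtakes $i$. For a yes-instance, some correction has $d_\infty\le(K'-\frac14)\tau$, so $i$ stays ahead of $j$. This correction reverses no other pair, because any other two values of $\mathbf v$ differ by a factor of at least $1+1/n$, and $K'\tau+\tau^2<\log(1+1/n)$.
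\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

\subsection{Conclusions}

The largest internal correction of an inefficient weight vector is found by linear programming \cite{BF}. In Hilbert's metric it is at most twice as far from the original vector as necessary. The smallest one is NP-hard to find in this metric, but it can be approximated to any accuracy in fully polynomial time, and such an approximation also exists for $d_1$ and $d_2$. If the ratios are allowed to pass the matrix entries, no such scheme exists unless P${}={}$NP. So the choice between the two kinds of dominance, which is irrelevant when efficiency is tested, matters when a vector is corrected.

\subsection{Open questions}

The running time in Theorem \ref{thm:dp} is a polynomial of high degree, and a practical scheme would be desirable. For the matrix sizes usual in applications it is simpler to list the chains, of which there are at most $4^m$, and to solve one linear or convex quadratic program for each.

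We have proved the hardness of exact minimization under internal dominance only for $d_\infty$. The exact complexity of $\dint_1$ and $\dint_2$ remains open.

For $\delta_\infty$, the factor $3/2+\varepsilon$ is attainable and the factor $1+1/n$ is NP-hard. By Theorem \ref{thm:bounds}, a guarantee below $3/2$ requires corrections that are not internal. We do not know whether every fixed factor greater than $1$ can be achieved in polynomial time.

\end{document}
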